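# On the Rate-Distortion-Complexity Tradeoff for Deep Random Networks of Proportional Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic encoder often has to be much smaller than the network that defines its task. We determine the resulting loss exactly for a class of deep nonlinear sources. The source is a fully connected network of fixed depth with Gaussian input and independent Gaussian weights. All widths, including those of the input and output, grow proportionally, and the activation has no constant or linear Hermite component. The encoder may be any function that can be described with a given number of bits per weight of the source network. We prove that the least mean squared error converges to the value of a finite-dimensional bit-allocation problem, with a strong converse. The optimum is attained by pruning neurons, vector quantizing the remaining weights, and smoothing the activation, so no other architecture or training method does better. With one hidden layer, the result extends to activations such as ReLU as that layer becomes wide relative to the input and output. For encoders with finite-alphabet features, we then derive the operational rate-distortion-complexity (RDC) functions of Gaussian and binary semantic sources generated by the deep network.

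## I. Introduction

Semantic communication delivers what a receiver needs for a task, without reproducing the observed signal. The relevant information is typically defined by a deep network, which a small transmitter cannot store. Experiments indicate that this limit on model size is a main reason why task-oriented codecs operate far from their rate-distortion bounds [2].

Chai, Xiao, and Shi [1] proposed an RDC framework for this situation. They motivate complexity by minimum description length (MDL), and represent it by a bound $\theta_c$ on the mutual information between the encoder's input and output. In their Gaussian analysis, the encoder is a Gaussian channel with squared correlation $1-2^{-2\theta_c}$. The operational question behind this model is the following. If the task is computed by a deep network, and the encoder must be described with a given number of bits, how good can the encoder be?

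The difficulty is the converse. An encoder need not resemble the source network. It may merge neurons, use different layers, or be distilled into an unrelated architecture. A rate-distortion bound for the weights therefore does not bound the error in the function.

In this paper, we answer the question for random networks of fixed depth and proportional widths whose activation has no constant or linear Hermite component. The main contributions are as follows:

- We find the exact asymptotic tradeoff between description length and mean squared error (MSE) over all encoders. A pruned and quantized copy of the source network, with smoothed activations, is optimal (Theorem 1).
- For one hidden layer, we show that below a positive threshold it is optimal to prune neurons and hold the precision of the others fixed. We also cover general activations when the hidden layer is sufficiently wide (Corollaries 1 and 2).
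- We derive the operational RDC functions of Gaussian and binary semantic sources for encoders with finite-alphabet features. The Gaussian channel assumed in [1] emerges as a conclusion, with a correlation that depends on the depth, widths, and activation (Theorem 2).

## II. Background and Preliminaries

### A. Quantifying the Complexity of Network Models

Gao, Liu, Wang, and Oh [3] formulated model compression as a rate-distortion problem with distortion measured on the outputs. They solved the linear case and studied particular classes of compression methods for one-hidden-layer networks. Isik, Weissman, and No [4] control the output error through a distortion on the weights. Jeon, Zhu, and Van Roy [5] give upper bounds on rate-distortion functions of deep random networks. Ou and Bölcskei [6] determine worst-case metric entropies of ReLU network classes up to constant factors. To our knowledge, the exact function was not known for a deep nonlinear network at a fixed number of bits per weight.

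### B. Random Networks

Correlations propagate through a wide random network by a scalar kernel recursion [7], [8], which underlies our achievability proof. Activations without a linear component were singled out by Pennington and Worah [9]. Cross-covariances of two deep networks have been studied under specified joint laws of the weights [10]. Our converse needs such a formula for every pair of typical networks, however they are coupled (Lemma 2). We obtain it from Chatterjee's second-order Poincaré inequality [11].

We also use a variant of the pinning method, which removes correlations at a small cost in entropy [12], [13], and the two-sample argument of Diaconis and Freedman [14].

### C. Semantic Rate-Distortion Theory

Once the encoder is fixed, recovering a semantic variable from its features is an indirect rate-distortion problem [15]. The semantic distance of [1] adds a perception constraint [16], whose Gaussian solution is given in [17]. Our task is to determine which features an encoder of limited description length can produce.

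Logarithms are to base 2. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The variable $Z$ is standard normal.

## III. System Model and Problem Formulation

### A. System Model

Fix $L\ge1$ and widths $n_0,\dots,n_L$ with $n_l/n\to\alpha_l\in(0,\infty)$ as $n\to\infty$. Let $W=(W^1,\dots,W^L)$, where $W^l\in\mathbb R^{n_l\times n_{l-1}}$ and all entries are independent standard normals. The source network is

$$
a^0=x,\qquad z^l=\frac{W^la^{l-1}}{\sqrt{n_{l-1}}},\qquad a^l=\sigma(z^l)\ \ (l<L),\qquad f_W(x)=z^L .
$$

It has $N=\sum_l n_ln_{l-1}$ weights. Put $\beta_l=\lim n_ln_{l-1}/N$.

The activation is continuous and has polynomial growth. Except in Corollary 2, we assume

$$
\mathbb E\,\sigma(Z)=0,\qquad \mathbb E\,Z\sigma(Z)=0,\qquad \mathbb E\,\sigma(Z)^2=1. \tag{1}
$$

Every nonconstant even activation, such as $|z|$, $z^2$, or $\cos z$, satisfies (1) after centering and scaling. For standard normals $Z_1,Z_2$ with correlation $t$, the Hermite expansion gives

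$$
\kappa(t):=\mathbb E\,\sigma(Z_1)\sigma(Z_2)=\sum_{p\ge2}\kappa_pt^p,\qquad \kappa_p\ge0,\quad \kappa(1)=1 .
$$

The transmitter observes $X\sim\mathcal N(0,I_{n_0})$, independent of $W$. Coordinate $Y_j$ of $Y=f_W(X)$ is the score of task $j$. As in [1], we consider two semantic sources.

- **Gaussian:** $S=\gamma Y_j+\sqrt{1-\gamma^2}\,Z$, with independent $Z$ and $0<\gamma\le1$. Distortion is squared error, and semantic distance is squared Wasserstein-2 distance.
- **Binary:** $S=\operatorname{sign}Y_j$. Distortion is Hamming distance, and semantic distance is total variation.

### B. Problem Formulation

**Complexity term:** A finite family of encoders is fixed before $W$ is drawn. One member is then selected by any procedure with full knowledge of $W$. The complexity is the logarithm of the family size divided by $N$. This is description length in bits per source weight, in an arbitrary description language. Architecture and running time are unrestricted.

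We first allow real outputs $g:\mathbb R^{n_0}\to\mathbb R^{n_L}$ and measure

$$
\|f_W-g\|^2=n_L^{-1}\,\mathbb E_X|f_W(X)-g(X)|^2 .
$$

**Rate term:** For communication, an encoder is a map $e=(e_1,\dots,e_{n_L})$ whose coordinates take values in a finite alphabet. When task $j$ is requested, the features $e_j(X)$ of independent inputs are compressed by a block code of rate $R$ bits per input. The block length is arbitrary. The block code and its decoder may be randomized and may depend on $W$ and $j$.

**Distortion and semantic distance terms:** Task $j$ is served at $(R,\theta_d,\theta_p)$ if such a code has average distortion at most $\theta_d$, and the semantic distance between the law of $S$ and the time-averaged law of $\hat S$ is at most $\theta_p$. Both are computed given $W$.

A rate $R$ is achievable if, for every $\varepsilon>0$, there are a feature alphabet independent of $n$ and families of complexity at most $\theta_c+\varepsilon$ with the following property. With probability tending to one, some member serves a fraction $1-\varepsilon$ of the tasks at $(R+\varepsilon,\theta_d+\varepsilon,\theta_p+\varepsilon)$. The RDC function $R(\theta_d,\theta_p,\theta_c)$ is the infimum of achievable rates.

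## IV. The Distortion-Complexity Tradeoff

An *allocation* consists of independent random variables $T_0,\dots,T_L$ and functions $b_l(u,v)\ge0$. We interpret $T_l$ as the type of a random neuron in layer $l$, and $b_l(u,v)$ as the number of bits spent on a weight from type $v$ to type $u$. Define

$$
r_l=1-2^{-2b_l},\qquad q_0\equiv1,\qquad q_l(u)=\mathbb E\big[r_l(u,T_{l-1})\,\kappa(q_{l-1}(T_{l-1}))\big], \tag{2}
$$

$$
s(\theta_c)=\sup\Big\{\mathbb E\,q_L(T_L):\ \sum_{l=1}^L\beta_l\,\mathbb E\,b_l(T_l,T_{l-1})\le\theta_c\Big\}. \tag{3}
$$

**Proposition 1.** *The function $s$ is continuous and nondecreasing. It satisfies $s(\theta_c)\le1-2^{-2\theta_c}$, with equality for $L=1$. In (3), one may take $T_0$ and $T_L$ constant and let each other $T_l$ take at most $L-l+1$ values.*

*Proof:* See Appendix A.

Given an allocation, neuron types $u_i$, and stored weights $\hat W$, define the *quantized network* $\hat f=\hat z^L$ by

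$$
\hat a^0=x,\qquad \hat z^l=\frac{\hat W^l\hat a^{l-1}}{\sqrt{n_{l-1}}},\qquad \hat a^l_i=\mathbb E_Z\,\sigma\big(\hat z^l_i+\sqrt{1-q_l(u_i)}\,Z\big). \tag{4}
$$

A neuron whose incoming weights receive no bits outputs zero, so it is pruned.

**Theorem 1.** *Consider the model of Section III-A under (1). Let $\theta_c\ge0$ and $\varepsilon>0$.*

*(a) For any families $\mathcal G_n$ with $\log|\mathcal G_n|\le(\theta_c+o(1))N$,*

$$
\mathbb P\Big(\min_{g\in\mathcal G_n}\|f_W-g\|^2\le1-s(\theta_c)-\varepsilon\Big)\to0 .
$$

*(b) There are families $\mathcal G_n$ of networks of the form (4), with $\log|\mathcal G_n|\le\theta_cN$, such that*

$$
\mathbb P\Big(\min_{g\in\mathcal G_n}\|f_W-g\|^2\le1-s(\theta_c)+\varepsilon\Big)\to1 .
$$

*Proof:* See Appendix A.

Thus, for these sources, distillation into another architecture has no asymptotic advantage over pruning and vector quantization. A bounded number of precision levels per layer suffices.

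**Corollary 1.** *Let $L=2$. Then $s$ is the least concave majorant of*

$$
s_0(c)=\max_{b_1,b_2\ge0:\ \beta_1b_1+\beta_2b_2\le c}\ \kappa(1-2^{-2b_1})\,(1-2^{-2b_2}).
$$

*The ratio $s_0(c)/c$ attains its maximum at some $c_*>0$. For $\theta_c\le c_*$, we have $s(\theta_c)=\theta_c\,s_0(c_*)/c_*$. This is attained by keeping a fraction $\theta_c/c_*$ of the hidden neurons, at $c_*$ bits per weight.*

For example, take $\sigma(z)=(z^2-1)/\sqrt2$ and $n_0=n_2$. Then $c_*=y/(4\ln2)\approx1.32$, where $y>0$ solves $e^y=(1+y)(1+2y)$. At a quarter of a bit per weight, the best encoder explains about $11.5\%$ of the output variance. An allocation that treats all hidden neurons alike explains at most about $2.8\%$.

**Corollary 2.** *Let $L=2$ and $\theta_c>0$. Let the activation be any continuous, nonaffine function of polynomial growth. Write it as $\mu_0+\mu_1z+\mu\sigma(z)$ with $\sigma$ satisfying (1), and define $s$ from $\sigma$. Then Theorem 1(a) holds with $\mu^2(1-s(\theta_c))$ in place of $1-s(\theta_c)$. For fixed $\alpha_0,\alpha_2$ and $\varepsilon>0$, this value is achievable within $\varepsilon$ at complexity $\theta_c$ whenever $\alpha_1$ is sufficiently large.*

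*Proof of the corollaries:* See Appendix B.

Corollary 2 also explains assumption (1). A linear component creates products of weight matrices, and a product can be cheaper to store than its factors.

## V. RDC for Gaussian and Binary Semantic Sources

For $0\le s\le 1$, let $U\sim\mathcal N(0,s)$ and $V\sim\mathcal N(0,1-s)$ be independent, and generate $S$ from the score $U+V$. Define

$$
R_s(\theta_d,\theta_p)=\inf_{p_{\hat S|U}}\big\{I(U;\hat S):\ \mathbb E\,d(S,\hat S)\le\theta_d,\ d_p(p_S,p_{\hat S})\le\theta_p\big\}. \tag{5}
$$

This is the program of [1] with a fixed Gaussian representation.

**Theorem 2.** *Consider the model of Section III under (1). Let $\theta_c>0$ and $s=s(\theta_c)$. At all points covered below, $R(\theta_d,\theta_p,\theta_c)=R_s(\theta_d,\theta_p)$.*

*(a) Gaussian source. Put $\omega=(1-\sqrt{\theta_p})_+$ and*

$$
\tau=\begin{cases}\sqrt{1-\theta_d},&\theta_d\le1-\omega^2,\\ (1+\omega^2-\theta_d)/(2\omega),&1-\omega^2<\theta_d<1+\omega^2,\\ 0,&\theta_d\ge1+\omega^2.\end{cases}
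$$

*The rate is infinite if $\tau^2>\gamma^2s$. If $\tau^2<\gamma^2s$, then*

$$
R(\theta_d,\theta_p,\theta_c)=-\frac12\log\Big(1-\frac{\tau^2}{\gamma^2s(\theta_c)}\Big). \tag{6}
$$

*(b) Binary source. The rate is infinite if $\theta_d<\pi^{-1}\arccos\sqrt s$. For $\pi^{-1}\arccos\sqrt s<\theta_d\le1/2$, it does not depend on $\theta_p$ and is given by*

$$
\theta_d=\frac{1-\mathbb E[m\tanh(\lambda m)]}{2},\qquad R=1-\mathbb E\,H_b\Big(\frac{1+\tanh(\lambda m)}2\Big),\qquad\lambda\ge0 .
$$

*Here $m=2\Phi(U/\sqrt{1-s})-1$, $\Phi$ is the standard normal distribution function, and $H_b$ is binary entropy.*

*Proof:* See Appendix C.

For $L=1$, we have $s=\rho^2$ with $\rho=\sqrt{1-2^{-2\theta_c}}$, the parameter of [1]. When the semantic distance constraint is active, (6) then has the form given in [1, Theorem 1]. When it is inactive, (6) involves $\gamma^2\rho^2$, whereas the expression in [1] involves $\gamma\rho$. For deeper networks the representation remains Gaussian, and its quality is determined by (3).

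## VI. Conclusion

We have determined the exact tradeoff among rate, distortion, semantic distance, and encoder description length for deep Gaussian networks of proportional widths under (1). The optimum over all encoders is attained by pruning and quantizing the source network. The results do not cover activations with a linear component when there are two or more hidden layers, or networks with a bounded number of outputs. Theorem 2 also leaves open feature alphabets that grow with the network.

## Appendix A: Proofs of Proposition 1 and Theorem 1

### 1) Proof of Proposition 1

The bit cost $\mathsf c(r)=-\frac12\log(1-r)$ is convex, and $\mathsf c(0)=0$. Since $\kappa(t)\le t$ on $[0,1]$, every $l\ge1$ satisfies

$$
\mathbb E q_L\le\mathbb E q_l\le\mathbb E r_l\le1-2^{-2\mathbb E b_l}.
$$

Some layer has $\mathbb Eb_l\le\theta_c$. This proves the upper bound and continuity at zero. Constant $b_1$ gives equality for $L=1$.

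Multiplying all $r_l$ by $\lambda<1$ multiplies the cost by at most $\lambda$. Since $\kappa$ is uniformly continuous, the value changes by $o(1)$ as $\lambda\to1$, uniformly over allocations. This proves continuity elsewhere. Monotonicity is immediate.

Averaging $r_L$ over $T_L$ and $r_1$ over $T_0$ preserves the value and does not increase the cost. Now suppose $T_{l+1}$ takes $k$ values. The numbers $q_{l+1}(u)$ and the total cost are affine in the law of $T_l$. Carathéodory's theorem gives a finitely supported law that preserves them. On that support, minimize the cost subject to the $k$ equalities and normalization. A basic solution has at most $k+1$ atoms. Induction downward in $l$ finishes the proof. ∎

### 2) Achievability

For $\theta_c=0$, take $g=0$. Otherwise, choose a finite allocation with constant $T_0,T_L$, cost $c<\theta_c$, and value $s'$ close to $s(\theta_c)$. Assign neuron types in the prescribed proportions.

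Write each weight as $W^l_{ij}=\hat W^l_{ij}+\tilde W^l_{ij}$. The summands are independent centered Gaussians with variances $r_l(u,v)$ and $1-r_l(u,v)$, where $u,v$ are the types of $i,j$.

Run the source network and (4) on independent inputs $X,X'$. Given the inputs and earlier layers, the vectors

$$
(z_i^l(X),\hat z_i^l(X),z_i^l(X'),\hat z_i^l(X'))
$$

are independent centered Gaussians. We claim that, for type $u$, their covariance converges in probability to a block diagonal matrix with two blocks

$$
\begin{pmatrix}1&q_l(u)\\ q_l(u)&q_l(u)\end{pmatrix}.
$$

This holds for $l=1$. Under the limiting law, $\hat a_i=\mathbb E[a_i\mid\hat z_i]$. Both variables therefore have mean zero, and $\mathbb Ea_i\hat a_i=\mathbb E\hat a_i^2=\kappa(q_l(u))$. The law of large numbers and (2) give the claim at the next layer. Polynomial growth bounds all moments along the way.

Consequently, $\|f_W-\hat f\|^2\to1-s'$ in probability. Because the two inputs give asymptotically independent outputs, conditional expectations of test functions given $(W,\hat W)$ have vanishing variance. Hence, in probability and for all but $o(n)$ tasks,

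$$
\operatorname{Law}\big(Y_j,\hat f_j(X)\mid W,\hat W\big)\to\operatorname{Law}(U+V,U) \tag{7}
$$

in Wasserstein-2 distance, with $U,V$ as in (5) at $s'$.

The information density of $(W,\hat W)$ is $(c+o(1))N$ in probability. We use the following form of the covering lemma [18, Lemma 9.3.1]. If a set of pairs $(W,\hat W)$ has probability tending to one, then a random codebook of rate $\theta_c>c$ contains a partner for $W$ in that set with probability tending to one. Fixing a good codebook proves (b) and preserves (7).

### 3) Typical networks

For the converse, we may assume that $\sigma$ has bounded first three derivatives. To see this, approximate $\sigma$ in Gaussian $L^2$ by a smooth compactly supported function, subtract its affine Hermite part, and normalize. Call the result $\sigma_*$, and let its distance from $\sigma$ be $\delta$.

The two kernels differ uniformly by at most $2\delta$, so the corresponding functions $s$ converge uniformly as $\delta\to0$. Run both activations with the same weights. By the preceding induction, the limiting correlations $\varrho_l$ of their preactivations satisfy $\varrho_1=1$ and $|\varrho_{l+1}-\kappa(\varrho_l)|\le\delta$. The squared distance between the networks converges in probability to $2-2\varrho_L$, which vanishes with $\delta$.

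From now on $\sigma$ has this smoothness, and (1) gives $\mathbb E\sigma'(Z)=0$. The letter $A$ denotes constants independent of $n$. A symmetric matrix is *admissible* if it has at most $n^{3/2}$ nonzero entries, all in $n^{-1}\mathbb Z\cap[-n,n]$. We write $1_I(\Delta)$ for a spectral projector and $\operatorname{Diag}$ for the diagonal part of a matrix.

**Lemma 1.** *There are $\eta_n\to0$ and sets $\mathcal T_n$ of probability tending to one on which the following hold.*

*(T1) Each $W^l$ has operator norm at most $A\sqrt n$ and entries bounded by $\log n$.*

*(T2) In each layer, $n^{-1}\sum_i\big[(\mathbb E_Xz_i^l)^2+(\mathbb E_X(z_i^l)^2-1)^2\big]\le\eta_n$.*

*(T3) For each hidden layer $l$ and every vector $b$,*

$$
\big(\mathbb E_X\|\nabla^2\langle b,a^l\rangle\|_{\rm op}^4\big)^{1/4}\le A\|b\|_\infty+\eta_n|b| .
$$

*(T4) For all admissible $\Delta,\Delta'$ of the appropriate sizes and all intervals $I,J$,*

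$$
\big|\operatorname{tr}\big((W^l)^{\mathsf T}1_I(\Delta)W^l\operatorname{Diag}1_J(\Delta')\big)-\operatorname{tr}1_I(\Delta)\operatorname{tr}1_J(\Delta')\big|\le n^{1.9}.
$$

*Proof:* Property (T1) is standard. The expression in (T4) is a centered Gaussian quadratic form whose matrix lies between $0$ and the identity. Bernstein's inequality bounds its failure probability by $2e^{-n^{1.8}/A}$. There are only $e^{O(n^{3/2}\log n)}$ distinct forms, so a union bound applies.

Fix a hidden layer $h$ and a neuron $k$. For hidden layers $l\ge h$, let $y^l=\partial a^l/\partial a^h_k$. Thus $y^h$ is a coordinate vector, and

$$
y^l=\operatorname{diag}(\sigma'(z^l))\,W^ly^{l-1}/\sqrt{n_{l-1}} .
$$

Let $\Sigma_l$ be the Gram matrix of $a^l(X)/\sqrt{n_l}$, $a^l(X')/\sqrt{n_l}$, $y^l(X)$, and $y^l(X')$. Given the inputs and earlier layers, for $l>h$ it is the average of $n_l$ independent matrices $vv^{\mathsf T}$, where

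$$
v=\big(\sigma(Z_1),\ \sigma(Z_2),\ \lambda\sigma'(Z_1)Z_3,\ \lambda\sigma'(Z_2)Z_4\big),
$$

$\lambda^2=n_l/n_{l-1}$, and $(Z_1,\dots,Z_4)\sim\mathcal N(0,\Sigma_{l-1})$. The upper $2\times2$ block obeys this recursion from the input onward.

The average deviates from its conditional mean by $O(n^{-1/2})$ in every $L^p$. By Gaussian interpolation, that mean is locally Lipschitz in $\Sigma_{l-1}$, with a polynomially growing constant. If $\Sigma_{l-1}$ is block diagonal with upper block $I_2$, then the mean is diagonal with upper block $I_2$, since $\mathbb E\sigma=\mathbb E\sigma'=0$. At layer $h$, the off-diagonal block is $O(n^{-1/2})$. Induction therefore gives, in every $L^p$,

$$
(\Sigma_l)_{ij}=\delta_{ij}+O(n^{-1/2})\ \ (i,j\le2),\qquad \langle y^l(X),y^l(X')\rangle=O(n^{-1/2})\ \ (l>h). \tag{8}
$$

With $\Sigma=\Sigma_{l-1}$, the two terms in (T2) have expectations $\mathbb E\Sigma_{12}$ and $\mathbb E[(\Sigma_{11}-1)(\Sigma_{22}-1)+2\Sigma_{12}^2]$. Both tend to zero, which proves (T2).

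For (T3), put $p^h=\partial\langle b,a^l\rangle/\partial a^h$, so that $p^l=b$ and $p^h_k=\langle b,y^l\rangle$. The chain rule gives

$$
\nabla^2\langle b,a^l\rangle=\sum_{h=1}^{l}(Dz^h)^{\mathsf T}\operatorname{diag}\big(p_k^h\sigma''(z_k^h)\big)_k\,Dz^h .
$$

Under (T1), its norm is at most $A\sum_h\|p^h\|_\infty$. For $h<l$, Cauchy–Schwarz on eighth tensor powers yields

$$
\mathbb E_X(p_k^h)^8\le|b|^8\big(\mathbb E_{X,X'}\langle y^l(X),y^l(X')\rangle^8\big)^{1/2}.
$$

The last factor does not depend on $b$. By (8), its sum over $k$ has expectation $O(1/n)$. This proves (T3). ∎

### 4) Comparing two typical networks

Chatterjee's inequality [11, Theorem 2.2] states that a $C^2$ function $F$ of a standard Gaussian vector, with finite fourth moment and variance $v>0$, satisfies

$$
d_{\rm TV}\big(F,\mathcal N(\mathbb EF,v)\big)\le\frac{2\sqrt5}{v}\,(\mathbb E|\nabla F|^4)^{1/4}\,(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}.
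$$

Call a sequence of functions *regular* if its Lipschitz constants are bounded and $\mathbb E\|\nabla^2F\|_{\rm op}^4\to0$. Linear combinations of regular sequences are regular. Hence any fixed number of them, after centering, are asymptotically jointly Gaussian. Gaussian concentration bounds all their centered moments.

On $\mathcal T_n$, the maps $z^l$ and $a^l$ have bounded Lipschitz constants. By (T1) and (T3), each $z_i^l$ is regular. So is $\langle b,a^l\rangle$ whenever $|b|\le A$ and $\|b\|_\infty\to0$.

For two networks $W,W'$ evaluated at the same input, define

$$
G_l=\operatorname{Cov}_X(z^l_W,z^l_{W'}),\qquad C_l=\operatorname{Cov}_X(a^l_W,a^l_{W'}).
$$

On $\mathcal T_n$, these matrices have bounded operator norm by the Gaussian Poincaré inequality. Extend $\kappa$ by constants outside $[-1,1]$, and write $\kappa[G]$ for its entrywise application. Its series gives

$$
|\kappa(t)|\le\min(1,t^2),\qquad |\kappa(t)-\kappa(t')|\le A\min(1,|t|+|t'|)\,|t-t'| . \tag{9}
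$$

**Lemma 2.** *In each hidden layer, $\|C_l-\kappa[G_l]\|_F=o(\sqrt n)$ uniformly over $W,W'\in\mathcal T_n$.*

*Proof:* Drop the layer index. Call a neuron good if its summand in (T2) is at most $\sqrt{\eta_n}$. There are $o(n)$ other neurons. All rows and columns have bounded norm, so those neurons contribute $o(n)$ to the squared error.

Along any sequence of good pairs $(i,j)$, the two preactivations are asymptotically jointly Gaussian with standard marginals. Thus $|C_{ij}-\kappa(G_{ij})|\le\delta_n$ uniformly over good pairs, for some positive $\delta_n\to0$.

Fix a good $i$. Let $J$ be the set of $j$ for which both $|C_{ij}|$ and $|G_{ij}|$ are at most $\sqrt{\delta_n}$. Its complement has $O(1/\delta_n)$ elements, so the good ones among them contribute $O(\delta_n)$. By (9), also $\sum_{j\in J}\kappa(G_{ij})^2=O(\delta_n)$.

It remains to bound $|b|^2$, where $b_j=C_{ij}1_{j\in J}$. We have

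$$
|b|^2=\operatorname{Cov}_X\big(\sigma(z_{W,i}),\langle b,a_{W'}\rangle\big).
$$

Since $|b|\le A$ and $\|b\|_\infty\to0$, the functions $z_{W,i}$ and $\langle b,a_{W'}\rangle$ are regular. In any Gaussian limit, this covariance is a multiple of $\mathbb EZ\sigma(Z)=0$. Hence $|b|\to0$ along every sequence of choices, and therefore uniformly. Summing over $i$ proves the lemma. ∎

### 5) Selecting a set of networks

We view $W$ as a standard Gaussian vector in $\mathbb R^N$.

**Lemma 3.** *Let $\mathcal A$ be a bounded set of positive probability, $0<\varepsilon\le1$, and $\Lambda=2+2/\varepsilon$. There is $\mathcal B\subset\mathcal A$ with*

$$
-\ln\mathbb P(\mathcal B)\le-(1+\varepsilon)\ln\mathbb P(\mathcal A)+1
$$

*such that, with $\bar W=\mathbb E[W\mid\mathcal B]$, every unit vector $v$ and every $t>0$ satisfy*

$$
\mathbb P\big(\langle W-\bar W,v\rangle\ge t\mid\mathcal B\big)\le e^{2-t^2/\Lambda}.
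$$

*Proof:* Choose $\mathcal B\subset\mathcal A$ within $\delta=e^{-(\operatorname{diam}\mathcal A)^2}$ of the supremum of

$$
\Psi(\mathcal B)=\big|\mathbb E[W\mid\mathcal B]\big|^2+\Lambda\ln\mathbb P(\mathcal B).
$$

Jensen's inequality applied to $e^{\langle\bar W,W\rangle}$ gives $|\bar W|^2\le-2\ln\mathbb P(\mathcal B)$. So the supremum is finite, and comparison with $\Psi(\mathcal A)$ proves the first claim.

Let $p>0$ be the conditional probability in the second claim. Split $\mathcal B$ by that event and average $\Psi$ over the two parts. The squared mean increases by at least $pt^2$, while the other term decreases by at most $\Lambda p\ln(e/p)$. Hence

$$
pt^2\le\Lambda p\ln(e/p)+\delta .
$$

If $p\ge\delta$, the claim follows. If $p<\delta$, it follows from $t\le\operatorname{diam}\mathcal A$. ∎

### 6) Extracting an allocation

**Lemma 4.** *Let $\mathcal A_n\subset\mathcal T_n$ have probability at least $2^{-(c+o(1))N}$, and take $\mathcal B_n$ from Lemma 3. Draw $W,W'$ independently, conditioned on $\mathcal B_n$. Put $\bar f=\mathbb Ef_W$ and $t_j=\operatorname{Var}_X\bar f_j$. Then*

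$$
\limsup_n\frac1{n_L}\sum_jt_j\le s((1+\varepsilon)c),\qquad \frac1{n_L}\sum_j\mathbb E\big((G_L)_{jj}-t_j\big)^2\to0 . \tag{10}
$$

*Proof:* We may pass to subsequences throughout.

*Step 1: A deterministic recursion.* Define

$$
K_0=I,\qquad \Gamma_l=\bar W^lK_{l-1}(\bar W^l)^{\mathsf T}/n_{l-1},\qquad K_l=\kappa[\Gamma_l].
$$

These symmetric matrices have bounded operator norms, because (9) bounds the absolute row sums of $K_l$ by $\|\Gamma_l\|_{\rm op}^2$.

We show by induction that $\|C_l-K_l\|_F=o(\sqrt n)$ in probability for $l<L$. Here $C_0=I$. Put

$$
\tilde G_l=W^lK_{l-1}(W'^l)^{\mathsf T}/n_{l-1}.
$$

Since $G_l=W^lC_{l-1}(W'^l)^{\mathsf T}/n_{l-1}$, the induction hypothesis controls $G_l-\tilde G_l$. Moreover,

$$
n_{l-1}(\tilde G_l-\Gamma_l)=(W^l-\bar W^l)K_{l-1}(W'^l)^{\mathsf T}+\bar W^lK_{l-1}(W'^l-\bar W^l)^{\mathsf T}.
$$

Each entry of the first term is, given $W'$, a linear form in $W-\bar W$ with coefficient norm $O(\sqrt n)$. The second term is similar. Lemma 3 and a union bound therefore give, in probability,

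$$
\|G_l-\tilde G_l\|_F=o(\sqrt n),\qquad \max_{i,j}|(\tilde G_l-\Gamma_l)_{ij}|\to0 . \tag{11}
$$

Lemma 2 and (9) now complete the induction, and (11) holds for every $l\le L$.

All matrices involved have bounded operator norm, so these convergences also hold in mean square. Since $t_j=\mathbb E(G_L)_{jj}$, this proves the second part of (10). Also $\mathbb E\tilde G_l=\Gamma_l$, so $\Gamma_l$ is within $o(\sqrt n)$ in Frobenius norm of

$$
\mathbb EG_l=\operatorname{Cov}_X(\mathbb E_Wz_W^l)\succeq0 . \tag{12}
$$

*Step 2: The large entries of $\Gamma_l$.* Along a subsequence, for each integer $k\ge1$ the quantity

$$
n^{-1}\sum_{i,j}(\Gamma_l)_{ij}^2\,1\{|(\Gamma_l)_{ij}|>1/k\}
$$

converges. Its limits increase with $k$ to a finite value. Choose $k_n\to\infty$, with $k_n\le n^{1/8}$, so slowly that the quantity at $k_n$ tends to that value.

Form $\Delta_l$ by keeping the entries of magnitude above $1/k_n$ and rounding them to $n^{-1}\mathbb Z$. Put $\Delta_0=I$. These matrices are admissible, and for $l\ge1$ they have two properties.

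- The entries of $\Gamma_l-\Delta_l$ tend to zero uniformly, and its Frobenius norm is $O(\sqrt n)$.
- For each $\delta>0$, $\Delta_l$ is eventually within $\delta\sqrt n$, in Frobenius norm, of a symmetric matrix with bounded absolute row sums. Truncating $\Gamma_l$ at a fixed large $k$ provides this matrix.

Let $\psi$ be bounded and Lipschitz. Its spectral application to symmetric matrices is Lipschitz in Frobenius norm. Polynomials of matrices with bounded absolute row sums again have bounded absolute row sums. By polynomial approximation, $\psi(\Delta_l)$ therefore has the second property too. Combining it with the first gives

$$
\operatorname{tr}\big(\psi(\Delta_l)(\Gamma_l-\Delta_l)\big)=o(n). \tag{13}
$$

Let $\nu_l^n$ be the empirical spectral law of $\Delta_l$. The second property and the Hoffman–Wielandt inequality make $t^2$ uniformly integrable under these laws. Along a subsequence, $\nu_l^n\to\nu_l$.

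*Step 3: A diagonal bound.* Let $\varphi(y)=\kappa(\sqrt y)$ on $[0,1]$, continued along its tangent for $y>1$. The series of $\kappa$ starts at degree two, so $\varphi$ is convex with $\varphi(0)=0$. For symmetric $\Delta$, superadditivity and Jensen's inequality give

$$
\sum_j|\kappa(\Delta_{ij})|\le\sum_j\varphi(\Delta_{ij}^2)\le\varphi\big((\Delta^2)_{ii}\big)\le\big(\varphi(\Delta^2)\big)_{ii}.
$$

Diagonal dominance and (9) then yield

$$
\kappa[\Delta_l]\preceq\operatorname{Diag}\varphi(\Delta_l^2),\qquad \|K_l-\kappa[\Delta_l]\|_F=o(\sqrt n). \tag{14}
$$

This is the step that rules out a gain from merging neurons.

*Step 4: The allocation and its value.* Define positive atomic measures on $\mathbb R^2$ by

$$
\pi_l^n(I\times J)=\frac{\operatorname{tr}\big((\bar W^l)^{\mathsf T}1_I(\Delta_l)\bar W^l\operatorname{Diag}1_J(\Delta_{l-1})\big)}{n_ln_{l-1}} . \tag{15}
$$

By (T1), their marginals are at most $A\nu_l^n$ and $A\nu_{l-1}^n$. So we may assume $\pi_l^n\to\pi_l$.

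Convexity of the quadratic form and (T4) give $\pi_l^n(I\times J)\le\nu_l^n(I)\nu_{l-1}^n(J)+o(1)$. Hence $\pi_l$ has a density $r_l\in[0,1]$ with respect to $\nu_l\otimes\nu_{l-1}$. Take $T_l\sim\nu_l$ and these functions $r_l$ as the allocation.

For bounded Lipschitz $\psi\ge0$, equation (13) identifies $\lim n_l^{-1}\operatorname{tr}(\psi(\Delta_l)\Gamma_l)$ with $\int u\psi(u)\,d\nu_l$. Equations (12) and (14), with uniform integrability, give

$$
0\le\int u\psi(u)\,d\nu_l(u)\le\int\psi(u)\varphi(v^2)\,d\pi_l(u,v).
$$

Thus, for $\nu_l$-almost every $u$,

$$
0\le u\le\int r_l(u,v)\varphi(v^2)\,d\nu_{l-1}(v).
$$

Starting from $\nu_0=\delta_1$, induction and (2) show that $0\le u\le q_l(u)\le1$. Taking $\psi=1$ in (13), we obtain

$$
\lim\frac1{n_L}\sum_jt_j=\int u\,d\nu_L(u)\le\mathbb Eq_L(T_L). \tag{16}
$$

*Step 5: Its cost.* Let $\Omega_l$ be the covariance of the vectorized $W^l$ given $\mathcal B_n$. Property (T4) implies $|W|^2=N+o(N)$. The relative entropy of the conditioned law from the Gaussian law is $-\log\mathbb P(\mathcal B_n)$. Subadditivity and the Gaussian maximum-entropy bound give

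$$
-\log\mathbb P(\mathcal B_n)\ge-\tfrac12\sum_l\log\det\Omega_l-o(N). \tag{17}
$$

Partition $\mathbb R^2$ into finitely many rectangles $E$ whose boundaries are null for $\nu_l\otimes\nu_{l-1}$. Let $Q_E$ be the matrix of the quadratic form in the numerator of (15). These matrices are positive semidefinite and sum to the identity. Jensen's inequality gives

$$
\log\det\Omega_l=\sum_E\operatorname{tr}(Q_E\log\Omega_l)\le\sum_E(\operatorname{tr}Q_E)\log\frac{\operatorname{tr}(Q_E\Omega_l)}{\operatorname{tr}Q_E}.
$$

After division by $n_ln_{l-1}$, the trace of $Q_E$ tends to $(\nu_l\otimes\nu_{l-1})(E)$. By (T4), the trace of $Q_E\Omega_l$ tends to this number minus $\pi_l(E)$. Rectangles of limiting mass zero contribute at most $o(N)$ to the right side. Therefore

$$
\liminf\Big(-\frac{\log\det\Omega_l}{2n_ln_{l-1}}\Big)\ge\mathbb E\,\mathsf c\big(\mathbb E[r_l\mid\text{partition}]\big).
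$$

Refine the partitions so that they generate the Borel sets. Martingale convergence and Fatou's lemma give the lower bound $\mathbb E\,\mathsf c(r_l)$. By (17) and Lemma 3, the allocation costs at most $(1+\varepsilon)c$. Together with (16), this proves (10). ∎

### 7) Proof of the converse

Suppose (a) fails with error gap $\varepsilon_0$. Along a subsequence, some $g\in\mathcal G_n$ has error at most $1-s(\theta_c)-\varepsilon_0$ on a set $\mathcal A_n\subset\mathcal T_n$ of probability at least $2^{-(\theta_c+o(1))N}$.

Apply Lemma 4 with $c=\theta_c$. Among fixed functions, $\bar f_j$ minimizes the average of $\operatorname{Var}_X(Y_j-g_j)$ over $\mathcal B_n$. With (T2), this gives

$$
\mathbb E\big[\|f_W-g\|^2\mid\mathcal B_n\big]\ge1-\frac1{n_L}\sum_jt_j-o(1)\ge1-s((1+\varepsilon)\theta_c)-o(1).
$$

For small $\varepsilon$, continuity of $s$ gives a contradiction. ∎

## Appendix B: Proofs of Corollaries 1 and 2

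For $L=2$, take $T_0,T_2$ constant. A hidden type with cost $c$ has optimal value $s_0(c)$. Both cost and value are averaged over $T_1$, so (3) is the least concave majorant of $s_0$. The function $s_0$ is continuous, positive for $c>0$, at most one, and $O(c^3)$ at zero. Thus $s_0(c)/c$ has a positive maximizer $c_*$. Mixing the costs $0$ and $c_*$ proves Corollary 1.

For Corollary 2, the network is $\ell_W+\mu f_W$. Here $f_W$ uses $\sigma$, and $\ell_W$ is affine with $\|\ell_W\|^2\to\mu_0^2+\mu_1^2$ in probability. Let $\Pi$ be the $L^2$ projection onto affine functions.

The variances of the hidden preactivations tend to one uniformly. By (1), their activations have uniformly vanishing affine projections. Since $\|W^2\|_{\rm op}=O(\sqrt n)$, we get $\|\Pi f_W\|\to0$. Hence, uniformly in $g$,

$$
\|\ell_W+\mu f_W-g\|\ge\|\mu f_W-(I-\Pi)g\|-o(1),
$$

and Theorem 1(a) gives the lower bound.

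For achievability, encode $f_W$ by Theorem 1(b) at a slightly smaller budget, and encode $\ell_W$ by a net of fixed accuracy. The net takes $O(n_0n_2)$ bits, with a constant independent of $\alpha_1$. This is an arbitrarily small fraction of $N$ when $\alpha_1$ is large. ∎

## Appendix C: Proof of Theorem 2

*Evaluation of (5).* In the Gaussian case, let $v$ be the standard deviation of $\hat S$. The semantic distance is at least $(1-v)^2$, so $v\ge\omega$. If $I(U;\hat S)\le R$, the Gaussian rate-distortion bound gives

$$
\operatorname{Cov}(S,\hat S)\le v\tau_R,\qquad \tau_R=\gamma\sqrt{s(1-2^{-2R})}.
$$

The distortion is therefore at least $\min_{v\ge\omega}(1+v^2-2v\tau_R)$. A centered jointly Gaussian reconstruction with $v=\max(\omega,\tau_R)$ attains this value and meets the semantic constraint. Solving for $R$ gives (6).

In the binary case, $m=\mathbb E[S\mid U]$. Symmetrizing a test channel under $(U,\hat S)\mapsto(-U,-\hat S)$ preserves distortion, does not increase information, and makes $\hat S$ uniform. With $h=\mathbb E[\hat S\mid U]$, the distortion is then $(1-\mathbb Emh)/2$ and the rate is $1-\mathbb EH_b((1+h)/2)$. Pointwise minimization of the convex Lagrangian gives $h=\tanh(\lambda m)$. The distortion floor is

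$$
\mathbb P(\operatorname{sign}U\ne\operatorname{sign}(U+V))=\pi^{-1}\arccos\sqrt s .
$$

At the points covered by the theorem, $R_s(\theta_d,\theta_p)$ is jointly continuous or locally infinite. It is nonincreasing in $s$, because the Gaussian representations are ordered by degradation.

*Achievability.* Take an optimal test channel at $s'$ close to $s$. Quantize $U$ and $\hat S$ to finite alphabets, using intervals for $U$, and use the induced channel between the quantized variables. Information does not increase, and fine quantization changes the law of $(S,\hat S)$ arbitrarily little in Wasserstein-2 distance.

Let $e_j$ apply the same quantizer to $\hat f_j$. By (7), almost all tasks have the required limiting law. For a finite memoryless source $M$ and a finite test channel, block codes at any rate above $I(M;\hat S)$ approximate the corresponding time-averaged joint law [19]. This proves achievability.

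*Converse.* Suppose $R$ is achievable. Fix $0<\varepsilon<1$, and apply the definition with a tolerance $\delta$ that is sufficiently small relative to $\varepsilon$. Choose a smooth activation, as in Appendix A, so that the squared distance between the networks is at most $\delta$ with probability tending to one, and the functions $s$ differ by at most $\delta$. On that event, the two scores are within mean square $\sqrt\delta$ for all but a fraction $\sqrt\delta$ of the tasks. Below, $Y_j$ is the smooth score.

Some encoder $e$ succeeds on a set $\mathcal A_n\subset\mathcal T_n$ of probability at least $2^{-(\theta_c+\delta+o(1))N}$ on which this approximation holds. Apply Lemma 4 with parameter $\delta$. By (10) and Markov's inequality, at least a fraction $\varepsilon/4$ of the tasks have $t_j\le s+\varepsilon$. Draw $j$ uniformly and $W$ from $\mathcal B_n$. With probability at least $\varepsilon/8$, the task satisfies this bound, is served, and has close scores.

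Put $V_W=Y_j-\bar f_j$. The function $\bar f_j$ is regular because norms of derivatives are convex, and so $V_W$ is regular as well. By (T2) and (10), in probability over $(j,W,W')$, their means tend to zero and

$$
\operatorname{Var}_XV_W-(1-t_j)\to0,\qquad \operatorname{Cov}_X(V_W,V_{W'})\to0 .
$$

For fixed real $a$, set $\xi_W=e^{iaV_W}-e^{-a^2(1-t_j)/2}$. Joint asymptotic normality gives $\langle\xi_W,\xi_{W'}\rangle\to0$ in probability, where the inner product is that of $L^2(X)$. For any $|h_j|\le1$ that does not depend on $W$, bounding an operator norm by a Hilbert–Schmidt norm gives

$$
\mathbb E_W|\langle h_j,\xi_W\rangle|^2\le\big(\mathbb E_{W,W'}|\langle\xi_W,\xi_{W'}\rangle|^2\big)^{1/2}.
$$

The right side tends to zero on average over $j$. Apply this to $h_j=e^{ia'\bar f_j}1\{e_j=k\}$, for rational $a,a'$ and every feature value $k$. A diagonal choice gives a sequence of served pairs $(W,j)$, with close scores, along which

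$$
\big(V_W(X),\bar f_j(X),e_j(X)\big)\Rightarrow(V,U,M).
$$

Here $U\sim\mathcal N(0,t)$ for some $t\le s+\varepsilon$, and $V\sim\mathcal N(0,1-t)$ is independent of $(U,M)$.

By the chain rule and convexity, each block code induces a test channel from its feature to $\hat S$ with information at most $R+\delta$. The feature alphabet is finite and the reconstructions are tight. Along a subsequence, these channels converge at every feature value of positive limiting probability. In the limit, $V$ is independent of $(U,\hat S)$, and

$$
I(U;\hat S)\le I(M;\hat S)\le R+\delta .
$$

Distortion and semantic distance are lower semicontinuous. Since the smooth score is asymptotically normal, generating $S$ from it changes both by amounts that vanish with $\delta$. Hence

$$
R+\delta\ge R_{\min(1,s+\varepsilon)}(\theta_d+\varepsilon,\theta_p+\varepsilon).
$$

Letting $\delta\to0$ and then $\varepsilon\to0$ completes the proof. ∎
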